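# Beyond Incoherence: Sharp Exact-Recovery Thresholds for Latent Convex Tensor Decomposition under Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reshuffled tensor decomposition (Reshuffled-TD) uses nuclear norm minimization to split a tensor into $N$ low-rank matrices whose entries have been relocated. Li et al. (2020) proved that recovery is exact when an incoherence measure is below $1/(3N-2)$. We raise this bound to $1/(2N-2)$ and show that, for every $N\ge2$, no method can raise it further. For $n\times n$ components of rank $r$, even the optimal incoherence condition requires $n>(2N-2)^2r$. We prove that uniformly random reshuffling needs far less. For random components of any rank $r=o(n/\log^{18}n)$, Reshuffled-TD succeeds with high probability when $n\ge(6+\varepsilon)Nr$, and it fails with high probability when $n\le(6-\varepsilon)Nr$.

## 1 Introduction

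Tensor decomposition is often used to separate the sources that make up a data set, and its output can be interpreted only if it agrees with those sources. Convex formulations are attractive because they can be solved globally and do not take the ranks as input.

Li et al. (2020) gave an exact-recovery guarantee for one such formulation, in which each component is a low-rank matrix placed in the tensor by a known bijection of the entries. Their condition bounds an incoherence measure by $1/(3N-2)$. In their experiments with random bijections, recovery continued beyond the predicted range. This raises the question: *where does exact recovery actually stop?*

We answer it in two settings. For arbitrary components and bijections, the optimal bound on the incoherence is $1/(2N-2)$. For random bijections and delocalized, randomly oriented $n\times n$ components, there is a phase transition where the sum of the ranks reaches $n/6$. The number of recoverable rank-$r$ components is then asymptotic to $n/(6r)$, whereas incoherence can certify only $O(\sqrt{n/r})$. Complete proofs are in the supplementary material below.

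### Related Works

Latent convex tensor decomposition was introduced by Tomioka, Hayashi and Kashima (2010), and its estimation error was studied by Tomioka and Suzuki (2013). The theorem of Li et al. (2020) adapts the dual certificate of Chandrasekaran et al. (2011), and we know of no later improvement of it. Our deterministic proof instead follows the null-space approach of sparse recovery (Donoho and Huo 2001) and its matrix version (Recht, Xu and Hassibi 2008).

The closest probabilistic results are those of Amelunxen et al. (2014) and McCoy and Tropp (2013). They locate the phase transition of convex demixing when the components undergo Haar rotations of the whole ambient space, for a program that uses norms of the true components as side information. For small ranks their theory also gives the value $n/6$. It rests on rotation invariance and does not apply to permutations. Strohmer and Wei (2017) study low-rank demixing by nonconvex iterations under a restricted isometry assumption.

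We use the least-squares certificate of Fuchs (2004), from which Candès and Recht (2013) obtained the constant $6$ for one matrix under Gaussian measurements. Our random orientations play the role of the random signs in sparse recovery (Tropp 2008). The new work is to control the certificate under many permutations without losing a constant factor, and to exclude every certificate above the threshold.

## 2 Reshuffled Tensor Decomposition

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm and $|\cdot|$ for the Euclidean or Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$, and the largest Euclidean norm of a row is $\|\cdot\|_{\rm row}$.

**Definition 1 (Reshuffling; Li et al. 2020).** A reshuffling $R$ is the linear map from matrices to tensors induced by a bijection between their entry positions. Its adjoint $R^\top$ is its inverse.

Given a tensor $\mathcal X$ and reshufflings $R_1,\dots,R_N$, with $N\ge2$, Reshuffled-TD solves
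$$
\min_{A_1,\dots,A_N}\ \sum_{i=1}^N\|A_i\|_*\quad\text{subject to}\quad \sum_{i=1}^NR_iA_i=\mathcal X. \tag{1}
$$
Ordinary foldings give latent convex tensor decomposition. Our results concern the minimizers of (1), so they apply to any convergent solver.

## 3 Exact Recovery with Reshuffled-TD

**Problem 1.** Let $\mathcal X=\sum_iR_iA_i^*$. When is $(A_1^*,\dots,A_N^*)$ the unique minimizer of (1)?

Let $A_i^*$ have rank $r_i$, and let $U_i,V_i$ be orthonormal bases of its column and row spaces. Its tangent space $T_i$ consists of all matrices $U_i\bar V^\top+\bar UV_i^\top$.

### Arbitrary Reshuffling

**Definition 2 (Incoherence).** For $i\ne j$, put
$$
\mu_{ij}=\max\{\|R_j^\top R_iY\|:Y\in T_i,\ \|Y\|\le1\},\qquad \mu=\max_{i\ne j}\mu_{ij}.
$$

The condition of Li et al. (2020, Theorem 2) is $\mu<1/(3N-2)$.

**Theorem 1 (Exact-Recovery Condition).** *Let $\gamma=\max_j\sum_{i\ne j}\mu_{ij}$. Every feasible point of (1) satisfies*
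$$
\sum_i\|A_i\|_*-\sum_i\|A_i^*\|_*\ \ge\ (1-2\gamma)\sum_i\|A_i-A_i^*\|_*.
$$
*Hence recovery is exact if $\gamma<1/2$, and in particular if*
$$
\mu<\frac1{2N-2}.
$$

The components may have different shapes and ranks. Beyond this bound they need not even be identifiable.

**Theorem 2 (Optimality).** *For every $N\ge2$ and $\varepsilon>0$ there are reshufflings $R_1,\dots,R_N$ and a tensor with two distinct decompositions into square rank-one components. Both have $\mu\le1/(2N-2)+\varepsilon$, and they have the same objective value in (1).*

### Random Reshuffling

Suppose the components are $n\times n$ of rank $r$. Taking $Y=U_iV_i^\top$ and comparing Frobenius norms gives $\mu_{ij}\ge\sqrt{r/n}$. Theorem 1 therefore needs $n>(2N-2)^2r$, whatever the reshufflings are. The following model escapes this restriction.

**Definition 3 (Random model).** The $R_i$ are independent uniformly random reshufflings of $n\times n$ matrices. The components are $A_i^*=U_iC_iV_i^\top$, where $U_i,V_i$ are fixed and $C_i$ is invertible. The orthogonal polar factors $O_i$ of the $C_i$ are Haar distributed on $O(r_i)$, independently of each other and of the reshufflings.

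The singular values are unrestricted. For rank one, the assumption on $O_i$ says only that each component has a random sign. Put $s=\sum_ir_i$, $r=\min_ir_i\ge1$, and
$$
\lambda=\max_i\max\{\|U_i\|_{\rm row}^2,\|V_i\|_{\rm row}^2\},\qquad
\nu=\frac{n\lambda}{r},\qquad
\omega=\max_i\frac{\max\{|U_i^\top\mathbf 1|,|V_i^\top\mathbf 1|\}}{\sqrt n}.
$$
Note that $r_i\le n\lambda$, so $\nu\ge1$. For equal ranks, $\nu$ is the usual coherence parameter of matrix completion. All these quantities, and $N$, may depend on $n$.

**Theorem 3 (Phase Transition).** *In the random model, let $n\to\infty$ with*
$$
\omega\to0,\qquad \nu^4\lambda\log^{18}n\to0. \tag{2}
$$
*Fix $\varepsilon>0$. The following hold with probability tending to one.*

1. *If $s\le(1/6-\varepsilon)n$, then $(A_i^*)$ is the unique minimizer of (1).*
2. *If $s\ge(1/6+\varepsilon)n$, then $(A_i^*)$ is not a minimizer of (1).*

Some restriction on $\omega$ is necessary. All reshufflings agree on constant matrices, so a constant component can be merged into another one without increasing the objective.

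The theorem covers the distribution used in the synthetic experiments of Li et al. (2020).

**Corollary 1.** *Let $A_i^*=U_iV_i^\top$, where the $U_i,V_i$ are independent uniformly random $n\times r$ matrices with orthonormal columns and $r=o(n/\log^{18}n)$. Let the reshufflings be uniform and independent, and fix $\varepsilon>0$. The probability of exact recovery tends to one if $n\ge(6+\varepsilon)Nr$, and to zero if $n\le(6-\varepsilon)Nr$.*

The constant arises as follows. The least-squares certificate has squared norm close to $s/(1-2s/n)$. Outside each tangent space it behaves like a matrix with independent entries, with operator norm close to $2\sqrt{s/(n-2s)}$. This is below one exactly when $6s<n$.

## 4 Conclusion

We determined the optimal incoherence bound for Reshuffled-TD and its phase transition under random reshuffling. The first result holds for all components and dimensions. The second is asymptotic, and it uses random orientations and condition (2). Fixed orientations, and individual ranks proportional to $n$, remain to be treated.

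## Supplementary Material

### A. Proof of Theorem 1

Put $H_i=A_i-A_i^*$, so that $\sum_iR_iH_i=0$. For $Y\in T_i$ with $\|Y\|\le1$,
$$
\langle Y,H_i\rangle=-\sum_{j\ne i}\langle R_j^\top R_iY,H_j\rangle\le\sum_{j\ne i}\mu_{ij}\|H_j\|_*=:h_i.
$$
By the Hahn–Banach theorem, this functional on $T_i$ extends to all matrices with norm at most $h_i$. Thus there is $H_i'$ with $\|H_i'\|_*\le h_i$ and $H_i-H_i'\in T_i^\perp$.

The row and column spaces of $H_i-H_i'$ are orthogonal to those of $A_i^*$, so their nuclear norms add. Hence
$$
\|A_i^*+H_i\|_*\ge\|A_i^*\|_*+\|H_i-H_i'\|_*-\|H_i'\|_*\ge\|A_i^*\|_*+\|H_i\|_*-2h_i.
$$
Sum over $i$ and use $\sum_ih_i\le\gamma\sum_j\|H_j\|_*$. ∎

### B. Proof of Theorem 2

Here $N$ is fixed and $n$ is large.

**Labels.** Choose a random $k\in\{0,\lfloor N/2\rfloor\}$ with mean $N/4$, and then two disjoint $k$-subsets of $\{1,\dots,N\}$ uniformly. Set $z_i=(\xi_i,\xi_i')$ equal to $(1,1)$ on the first subset and $(-1,-1)$ on the second. Elsewhere set $z_i=\pm(1,-1)$ with independent fair signs.

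Each $z_i$ is uniform on $\{\pm1\}^2$, and $\sum_i(\xi_i+\xi_i')=0$. Given $z_j$, the $2N-2$ variables $\xi_i,\xi_i'$ with $i\ne j$ have the same mean by symmetry. Therefore
$$
\mathbb E[\xi_i\mid z_j]=\mathbb E[\xi_i'\mid z_j]=-\frac{\xi_j+\xi_j'}{2N-2}. \tag{3}
$$
All probabilities are rational. For arbitrarily large multiples $n$ of $4$, we can thus label the $n^2$ tensor positions by vectors $(z_1,\dots,z_N)$ with exactly these frequencies. Fix such a labelling, and regard $\xi_i,\xi_i'$ as tensors.

**Reshufflings.** Take $u,u'\in\{\pm1\}^n$ such that $(u_a,u_a')$ takes each of its four values equally often. Put $E=uu^\top/n$ and $E'=u'u'^\top/n$. Call $(u_au_b,u_a'u_b')$ the type of the matrix position $(a,b)$. Each line, meaning a row or a column, has $n/4$ positions of each type.

Independently for each $i$, let $R_i$ be uniform among the bijections sending positions of type $t$ to positions with $z_i=t$, for every $t$. Then $R_iE=\xi_i/n$ and $R_iE'=\xi_i'/n$, so
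$$
\sum_iR_iE=\sum_iR_i(-E').
$$
Both decompositions have objective value $N$. By symmetry, it suffices to show that the first has $\mu\le1/(2N-2)+o(1)$ with probability tending to one.

**The mean.** The matrices that depend only on type have the orthonormal basis $E$, $E'$, $\mathbf 1\mathbf 1^\top/n$ and $(u\circ u')(u\circ u')^\top/n$. The last three are orthogonal to the tangent space $T$ of $E$. So for $Y\in T$ we have $\mathbb ER_iY=\langle Y,E\rangle\xi_i/n$, and (3) gives
$$
\mathbb ER_j^\top R_iY=-\frac{\langle Y,E\rangle}{2N-2}(E+E'). \tag{4}
$$
This matrix has operator norm at most $\|Y\|/(2N-2)$.

**The fluctuation.** Every $Y\in T$ with $\|Y\|\le1$ equals $(uy^\top+y'u^\top)/\sqrt n$ with $|y|,|y'|\le1$. The two summands are treated alike. It therefore suffices to show that the trilinear form
$$
\Lambda(y,a,b)=\langle R_i(uy^\top),R_j(ab^\top)\rangle
$$
is within $o(\sqrt n)$ of its mean, uniformly over unit vectors. Put $\beta=n^{-3/8}$. Every unit vector is the sum of a vector in $\mathcal F=\{x:|x|\le1,\ \|x\|_\infty\le\beta\}$ and a vector with Euclidean norm at most $1$ and $\ell_1$ norm at most $1/\beta$.

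On $\mathcal F^3$, a transposition in either bijection changes $\Lambda$ by at most $4\beta^3$. Exposing the bijections one value at a time, Azuma's inequality gives
$$
\mathbb P(|\Lambda-\mathbb E\Lambda|>t)\le2\exp\bigl(-t^2/(64n^2\beta^6)\bigr).
$$
The symmetric convex body $\mathcal F$ has a $1/6$-net, in its own norm, with at most $13^n$ points. The supremum of a trilinear form on $\mathcal F^3$ is at most twice its largest absolute value on triples of net points. Hence $\sup_{\mathcal F^3}|\Lambda-\mathbb E\Lambda|=O(\beta^3n^{3/2})=O(n^{3/8})$ with probability tending to one.

Let $D$ be the largest size of an intersection between the images of two lines under two different reshufflings. Any $k$ given tensor positions lie in the image of a given line with probability at most $n^{-k}$. Thus $\mathbb P(D\ge k)\le4N^2n^2/k!$, and $D=O(\log n)$ both in mean and with probability tending to one.

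Each slice of the coefficient array of $\Lambda$ has absolute row and column sums at most $D$, and so has operator norm at most $D$. Consequently, if one argument has $\ell_1$ norm at most $1/\beta$ and the others lie in the unit ball, then
$$
|\Lambda-\mathbb E\Lambda|\le(D+\mathbb ED)/\beta=O(n^{3/8}\log n).
$$
Together with (4), this gives $\mu\le1/(2N-2)+O(n^{-1/8}\log n)$. ∎

### C. Probabilistic Tools

Identify both matrices and tensors with $\mathbb R^d$, where $d=n^2$. Reshufflings become permutation matrices, and they all fix the unit vector $w$ with entries $1/n$. For $x\in\mathbb R^d$, let $\|x\|_{\rm sp}$ be its operator norm as an $n\times n$ matrix.

Put $L=2\lceil\log n\rceil$ and $[X]=(\mathbb E|X|^L)^{1/L}$. The letter $C$ denotes constants that may change. We write $X\lesssim b$ if for every $a$ there is $C$ such that $\mathbb P(X>Cb)\le n^{-a}$ for large $n$. Such bounds will be uniform in all indices, so polynomially many hold simultaneously.

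By Markov's inequality, $[X]\le Cb$ implies $X\lesssim b$. Also, taking a maximum of $d$ variables increases a common bound on $[\,\cdot\,]$ by a factor of at most $d^{1/L}\le e$.

**Lemma 1.** *Let $R$ be a uniform permutation matrix. Let $B,K$ be fixed matrices with $d$ rows and at most $d$ columns, with $\|B\|\le1$, $B^\top w=0$ and $\|B\|_{\rm row}\le\beta$. Let $M$ be fixed and symmetric, with $\|M\|\le1$, $Mw=0$ and $\operatorname{tr}M=0$. Put $M'=R^\top MR$. For fixed vectors $m$ and $y\perp w$:*

- (a) $[\,|B^\top R^\top m|\,]\le CL\beta|m|$.
- (b) $[\|B^\top R^\top K\|]\le CL(\beta\|K\|+\|K\|_{\rm row})$.
- (c) $[\|B^\top M'B\|]\le CL^2\beta$.
- (d) $[\|M'y\|_{\rm sp}]\le CL^2\sqrt n\,\|y\|_\infty$.

*Proof.* Let $v$ range over the differences $e_x-e_{x'}$ of basis vectors with $x<x'$. The corresponding transposition is $\tau_v=I-vv^\top$, and
$$
d^{-1}\sum_vvv^\top=I-ww^\top. \tag{5}
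$$
For a matrix-valued function $H$, put $\delta_vH=H(R\tau_v)-H(R)$. The generator $d^{-1}\sum_v\delta_v$ has spectral gap one (Diaconis and Shahshahani 1981). The polynomial moment inequality of Huang and Tropp (2021, Theorem 7.1), applied to the symmetric dilation of $H$, therefore gives
$$
[\|H-\mathbb EH\|]\le CL[\mathsf v],\qquad
\mathsf v^2=\frac1d\max\Bigl\{\Bigl\|\sum_v\delta_vH\,\delta_vH^\top\Bigr\|,\Bigl\|\sum_v\delta_vH^\top\delta_vH\Bigr\|\Bigr\}, \tag{6}
$$
whenever $H$ has at most $d$ rows and columns. The quantity $\mathsf v$ is a norm of the family $(\delta_vH)_v$, so it can be bounded term by term.

All four functions in the lemma have mean zero. Indeed, $\mathbb ER=ww^\top$. Moreover, $\mathbb EM'$ is a combination of $I$ and $ww^\top$ that annihilates $w$ and has trace zero, so it vanishes.

For (a), $|\delta_vH|\le2\beta|\langle v,R^\top m\rangle|$, and (5) gives $\mathsf v\le2\beta|m|$.

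By (5), a family of the form $(X^\top v)(Y^\top v)^\top$ has
$$
\mathsf v\le2\|X\|\|Y\|_{\rm row}+2\|X\|_{\rm row}\|Y\|. \tag{7}
$$
Taking $X=B$ and $Y=R^\top K$ proves (b).

For (c), use
$$
\delta_vM'=-vv^\top M'-M'vv^\top+(v^\top M'v)vv^\top,\qquad|v^\top M'v|\le2.
$$
Then (7) gives $\mathsf v\le C(\beta+\|M'B\|_{\rm row})$. The rows of $M'B$ are, in some order, the vectors $B^\top R^\top Me_x$. So (a) gives $[\mathsf v]\le CL\beta$.

For (d), $\delta_v(M'y)$ is a sum of three terms $c_vPv$, with $P\in\{I,M'\}$ and $|c_v|\le4\max\{\|y\|_\infty,\|M'y\|_\infty\}$. View $Pv$ as an $n\times n$ matrix. For a unit vector $a\in\mathbb R^n$, (5) gives
$$
\frac1d\sum_v|(Pv)^\top a|^2=\sum_{b=1}^n\frac1d\sum_v\langle v,P(ae_b^\top)\rangle^2\le n,
$$
and the transposed estimate is the same. Hence $\mathsf v\le C\sqrt n(\|y\|_\infty+\|M'y\|_\infty)$. Finally, (a) with $B=y/|y|$ and $m=Me_x$ gives $[\|M'y\|_\infty]\le CL\|y\|_\infty$. ∎

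Let $o_i=\sqrt{r_i}\,O_i$, viewed as a vector, and let $o=(o_1,\dots,o_N)$. This vector is centered with identity covariance. The next comparison goes back to Marcus and Pisier (1981).

**Lemma 2.** *Let $\Psi$ be a fixed linear map, $p$ a seminorm on its target space, and $g$ a standard Gaussian vector in that space. Then $[p(\Psi o)]\le\sqrt3\,\|\Psi\|\,[p(g)]$. If $\Psi$ has at most $d$ rows, then $[\|\Psi o\|_\infty]\le C\sqrt L\,\|\Psi\|_{\rm row}$.*

*Proof.* A standard Gaussian $k\times k$ matrix $\Gamma$ has a Haar polar factor $O$, and $\mathbb E[\Gamma\mid O]=k^{-1}(\mathbb E\|\Gamma\|_*)O$. Since $\mathbb E|\Gamma|^2=k^2$ and $\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^2\le3k^3$, Hölder's inequality gives $\mathbb E\|\Gamma\|_*\ge k^{3/2}/\sqrt3$.

By Jensen's inequality, $[p(\Psi o)]\le\sqrt3[p(\Psi g')]$ with $g'$ standard Gaussian. The vector $\|\Psi\|g$ is distributed as $\Psi g'$ plus an independent centered Gaussian vector, so Jensen's inequality proves the first claim. Apply it to each row for the second. ∎

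**Lemma 3.** *Let $q\perp w$ be fixed, with $\sigma=|q|/\sqrt n\le1$ and $\|q\|_\infty\le\kappa=o(L^{-2})$. Then $\|R^\top q\|_{\rm sp}\le2\sigma+o(1)$ with probability $1-O(n^{-2})$, uniformly in $q$. If $\sigma\to\sigma_0>0$, the empirical singular value distribution of $R^\top q$ converges in probability to the quarter-circle law on $[0,2\sigma_0]$.*

*Proof.* Let $X$ have independent entries drawn uniformly from the entries of $q$. They are centered, have variance $\sigma^2/n$, and are bounded by $\kappa$.

Both claims hold for $X$. The second is the Marchenko–Pastur theorem under Lindeberg's condition (Bai and Silverstein 2010, Chapter 3). The first follows from the norm bound of Brailovskaya and van Handel (2024), which here reads
$$
\|X\|\le2\sigma+C\bigl(n^{-1/4}L^{3/4}+\kappa^{1/3}L^{2/3}+\kappa L\bigr)
$$
with probability at least $1-n^{-2}$. It remains to couple $X$ with $R^\top q$.

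Rank the entries of $X$, breaking ties at random, and replace the $k$th smallest by the $k$th smallest entry of $q$. The ranking is uniform and independent of the sorted values. So the new matrix is $R^\top q$ for a uniform $R$. Given the difference $h$ of the two sorted lists, $X-R^\top q$ is a uniform arrangement of $h$.

We have $\|h\|_\infty\le2\kappa$. Also, $\|h\|_1/d$ is the $L^1$ distance between the two empirical distribution functions, which agree outside $[-\kappa,\kappa]$. The Dvoretzky–Kiefer–Wolfowitz inequality thus gives $\|h\|_1\lesssim\kappa n\sqrt L$.

Given $h$, each absolute row or column sum of $X-R^\top q$ is a sum of $n$ samples without replacement, with total mean $\|h\|_1/n$. Chernoff's bound applies to such sums (Hoeffding 1963), so all of them are $\lesssim\kappa L$. Hence $\|X-R^\top q\|_{\rm sp}\lesssim\kappa L=o(1)$. ∎

### D. The Least-Squares Certificate

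In this section we assume (2) and $s\le n/4$. Put $E_i=U_iO_iV_i^\top$ and
$$
\theta=1-\frac{2s}n,\qquad\eta=L^2\sqrt\lambda,\qquad\zeta=L^2\nu^{1/2}\lambda^{1/4},\qquad\kappa=L^4\sqrt{\nu\lambda}.
$$
By (2), each of $\eta$, $L^{5/2}\sqrt\nu\,\zeta$ and $L^2\kappa$ tends to zero. Also $N\le n/r=\nu/\lambda$. For random quantities, $o(1)$ means convergence to zero in probability.

**Proposition 1.** *With probability tending to one, the spaces $R_iT_i$ are linearly independent, and there is a vector $Q=\sum_iR_iY_i\perp w$ with the following properties.*

- (i) *$P_{T_i}R_i^\top Q=E_i$ for all $i$.*
- (ii) *$|Q|^2=(1+o(1))s/\theta$ and $\|Q\|_\infty\le\kappa$.*
- (iii) *$P_{T_i^\perp}Y_i=c_iP_{T_i^\perp}w$, with $\max_i|c_i|=o(1)$.*
- (iv) *$\max_i\|P_{T_i^\perp}R_i^\top Q\|_{\rm sp}\le2|Q|/\sqrt n+o(1)$.*

*Proof.*

**Step 1: removing the constant direction.** Put $w_i=P_{T_i^\perp}w=(I-U_iU_i^\top)\mathbf 1\mathbf 1^\top(I-V_iV_i^\top)/n$. Then $|w_i|\ge1-\omega^2$ and $\|w_i\|_\infty\le4\lambda$. For $Y\in T_i$ define
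$$
\iota_iY=Y-\langle Y,w\rangle\,w_i/|w_i|^2.
$$
The space $S_i=\iota_iT_i$ is the orthogonal complement of $w$ in $T_i+\mathbb Rw$, and it has dimension $r_i(2n-r_i)$. Let the columns of $B_i$ be an orthonormal basis of $S_i$. The diagonal entries of $P_{T_i}$ are at most $2\lambda$, and $S_i\subset T_i\oplus\mathbb Rw_i$. Hence $\|B_i\|_{\rm row}\le2\sqrt\lambda$ for large $n$.

Define $F_i:\mathbb R^{r_i\times r_i}\to S_i$ by $F_iX=\iota_i(U_iXV_i^\top)/\sqrt{r_i}$. If $|X|=1$, then $U_iXV_i^\top$ has entries bounded by $\lambda$, and $|\langle U_iXV_i^\top,w\rangle|\le\omega^2$. Thus
$$
F_io_i=\iota_iE_i,\qquad\|F_i\|\le2/\sqrt{r_i},\qquad\|F_i\|_{\rm row}\le2\lambda/\sqrt r.
$$
Likewise $|\langle E_i,w\rangle|\le\omega^2$, so $|\iota_iE_i|^2=r_i+O(\omega^4)$.

**Step 2: the Gram matrix.** Let $W=(R_1B_1,\dots,R_NB_N)$. Let $\Pi_i$ project onto the orthogonal complement of $\mathbb Rw+\sum_{k\ne i}R_kS_k$, and define $\Pi_{ij}$ by omitting both $i$ and $j$.

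For either projection $\Pi$, put $\theta(\Pi)=\operatorname{tr}\Pi/(d-1)\in[1/3,1]$. The matrix $\Pi-\theta(\Pi)(I-ww^\top)$ is independent of $R_i$ and satisfies the hypotheses on $M$ in Lemma 1. By part (c),
$$
\|B_i^\top R_i^\top\Pi R_iB_i-\theta(\Pi)I\|\lesssim\eta. \tag{8}
$$
Part (a) gives $\|\Pi_{ij}R_jB_j\|_{\rm row}\lesssim L\sqrt\lambda$. Part (b), applied to $R_i$, then gives
$$
\|B_i^\top R_i^\top\Pi_{ij}R_jB_j\|\lesssim\eta. \tag{9}
$$

By (8), every $\Pi_iR_iB_i$ is injective, and hence so is $W$. The projection $I-ww^\top$ commutes with $R_i$ and maps $T_i$ injectively into $S_i$. So the spaces $R_iT_i$ are independent too. Counting dimensions gives $\theta(\Pi_i)=\theta+O(\lambda)$.

Put $G=(W^\top W)^{-1}$, with $G=0$ on the exceptional event that $W$ is not injective. By the Schur complement formula, the principal blocks of $G$ indexed by $\{i\}$ and $\{i,j\}$ are the inverses of the Gram matrices of $\Pi_iR_iB_i$ and $\Pi_{ij}(R_iB_i,R_jB_j)$. Therefore (8) and (9) imply
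$$
\|G_{ii}-\theta^{-1}I\|\lesssim\eta,\qquad\|G_{ij}\|\lesssim\eta\quad(i\ne j). \tag{10}
$$

**Step 3: the certificate and its size.** Define
$$
z_i=B_i^\top F_io_i,\qquad y=Gz,\qquad Y_i=B_iy_i,\qquad Q=Wy=\Phi o,
$$
where $\Phi=WG\operatorname{diag}(B_i^\top F_i)$ depends only on the permutations. Since $W^\top Q=z$, the vector $R_i^\top Q-\iota_iE_i$ is orthogonal to $S_i$. It is also orthogonal to $w$, and hence to $T_i$. This proves (i).

As $(WG)^\top WG=G$, (10) gives
$$
\|\Phi\|^2\le4\|G\|/r\lesssim(1+N\eta)/r\le CL^2\nu\lambda^{-1/2}/r. \tag{11}
$$
The $i$th block column of $WG$ is $\Pi_iR_iB_iG_{ii}$. With $m=\Pi_ie_x$, the $i$th block of row $x$ of $\Phi$ is therefore the transpose of
$$
\theta^{-1}F_i^\top R_i^\top m+F_i^\top B_i(G_{ii}-\theta^{-1}I)B_i^\top R_i^\top m.
$$
Since $m$ is independent of $R_i$, Lemma 1(a) applies to $F_i/2$ and to $B_i$. The two terms have norms $\lesssim L\lambda/\sqrt r$ and $\lesssim L^3\lambda/\sqrt r$. Summing squares over $i$ gives
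$$
\|\Phi\|_{\rm row}\lesssim L^3\sqrt{\nu\lambda/r}. \tag{12}
$$
Lemma 2 now yields $\|Q\|_\infty\lesssim\kappa/\sqrt L$.

Next, $|Q|^2=z^\top Gz$. By (10), the diagonal blocks contribute $(1+o(1))s/\theta$. The other terms are $2\langle o_i,D_{ij}o_j\rangle$ for $i<j$, where $D_{ij}=F_i^\top B_iG_{ij}B_j^\top F_j$. This matrix has rank at most $r_ir_j$ and norm at most $4\|G_{ij}\|/\sqrt{r_ir_j}$, so $|D_{ij}|\lesssim\eta$.

Given the permutations, these terms are centered and uncorrelated, with variances $4|D_{ij}|^2$. Their total variance is $\lesssim N^2\eta^2=o(s^2)$. Chebyshev's inequality completes (ii).

**Step 4: leaving out one component.** Let $Q^{(i)}=\Phi^{(i)}o$ be the certificate constructed without component $i$. Both $Q^{(i)}$ and $\Phi^{(i)}$ are independent of $R_i$. The bounds (11) and (12) hold for $\Phi^{(i)}$, and so $\|Q^{(i)}\|_\infty\lesssim\kappa/\sqrt L$. Block elimination gives
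$$
y_i=G_{ii}(z_i-B_i^\top R_i^\top Q^{(i)}),\qquad Q=Q^{(i)}+\Pi_iR_iY_i. \tag{13}
$$
The last two summands are orthogonal, so $|Q^{(i)}|\le|Q|$. By the first identity,
$$
Y_i=\theta^{-1}F_io_i+B_i\Psi_io,\qquad
\Psi_io:=(G_{ii}-\theta^{-1}I)B_i^\top F_io_i-G_{ii}B_i^\top R_i^\top\Phi^{(i)}o. \tag{14}
$$
The map $\Psi_i$ depends only on the permutations. Lemma 1(b) and (10)–(12) give
$$
\|\Psi_i\|\lesssim\frac{\eta+L^2\nu^{1/2}\lambda^{1/4}+L^4\sqrt{\nu\lambda}}{\sqrt r}\le\frac{C\zeta}{\sqrt r}.
$$
Since $Y_i\in S_i$, we have $P_{T_i^\perp}Y_i=c_iw_i$ with $c_i=\langle Y_i,w_i\rangle/|w_i|^2$. By (14) and Lemma 2, $|c_i|\lesssim\omega^2+\sqrt L\,\zeta$. This proves (iii).

**Step 5: the operator norm.** Put $M_i'=R_i^\top\bigl(\Pi_i-\theta(\Pi_i)(I-ww^\top)\bigr)R_i$. Then (13) becomes
$$
R_i^\top Q=R_i^\top Q^{(i)}+\theta(\Pi_i)Y_i+M_i'Y_i. \tag{15}
$$
We bound the last term using the two parts of (14). As $o_i$ is independent of the permutations, Lemmas 1(d) and 2 give
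$$
\|M_i'F_io_i\|_{\rm sp}\lesssim L^{5/2}\sqrt n\,\lambda/\sqrt r=L^{5/2}\sqrt{\nu\lambda}\to0.
$$

The map $\Psi_i$ depends on $R_i$, and we remove this dependence by comparison. Let $\mathcal E$ be the event $\|\Psi_i\|\le C\zeta/\sqrt r$, and let $g$ be an independent standard Gaussian vector. Apply Lemma 2 given all permutations. Then apply Lemma 1(d) given $g$ and the permutations other than $R_i$. This yields
$$
\begin{aligned}
\bigl[\mathbf 1_{\mathcal E}\|M_i'B_i\Psi_io\|_{\rm sp}\bigr]
&\le\frac{C\zeta}{\sqrt r}\bigl[\|M_i'B_ig\|_{\rm sp}\bigr]\\
&\le\frac{C\zeta}{\sqrt r}L^2\sqrt n\,\bigl[\|B_ig\|_\infty\bigr]
\le CL^{5/2}\sqrt\nu\,\zeta\to0.
\end{aligned}
$$
Hence $\max_i\|M_i'Y_i\|_{\rm sp}=o(1)$.

Now apply $P_{T_i^\perp}$, which does not increase $\|\cdot\|_{\rm sp}$, to (15). The middle term contributes $o(1)$ by (iii). For the first term, condition on $Q^{(i)}$ and use Lemma 3 whenever $|Q^{(i)}|\le\sqrt n$ and $\|Q^{(i)}\|_\infty\le\kappa$. These conditions hold for all $i$ with probability tending to one, because $s/\theta\le n/2$. A union bound over the $N\le n$ indices proves (iv). ∎

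### E. Proof of Theorem 3

The subgradients of the nuclear norm at $A_i^*$ are the matrices $E_i+X$ with $X\in T_i^\perp$ and $\|X\|_{\rm sp}\le1$.

**Recovery.** If $s\le(1/6-\varepsilon)n$, Proposition 1 gives, with probability tending to one,
$$
\rho:=\max_i\|P_{T_i^\perp}R_i^\top Q\|_{\rm sp}\le2\sqrt{s/(n-2s)}+o(1)<1.
$$
Suppose $\sum_iR_iH_i=0$. The subgradient inequality and $\sum_i\langle R_i^\top Q,H_i\rangle=0$ give
$$
\sum_i\bigl(\|A_i^*+H_i\|_*-\|A_i^*\|_*\bigr)\ge(1-\rho)\sum_i\|P_{T_i^\perp}H_i\|_*.
$$
The right side is positive unless every $H_i$ lies in $T_i$. In that case, independence of the spaces $R_iT_i$ forces every $H_i$ to vanish.

**Failure.** Let $s\ge(1/6+\varepsilon)n$, where we may assume $\varepsilon<1/12$. If $(A_i^*)$ minimizes (1), there is a Lagrange multiplier $Z$ with
$$
P_{T_i}R_i^\top Z=E_i,\qquad\|R_i^\top Z\|_{\rm sp}\le1\qquad\text{for all }i. \tag{16}
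$$
In particular, $|Z|\le\sqrt n$ and $|\langle Z,w\rangle|\le1$. We will show that one part of the family forces $Z$ to correlate with a certain vector $q$, and that the remaining part forbids this.

**Step 1: the forced correlation.** Since $r_i\le n\lambda=o(n)$, there is a subfamily $\mathcal I$ of total rank $(1/6+\varepsilon/2+o(1))n$. Its complement $\mathcal J$ has size $J\to\infty$. Let $q$ be the certificate of Proposition 1 for $\mathcal I$. Then
$$
\frac{|q|^2}n\to\sigma_0^2:=\frac{1/6+\varepsilon/2}{2/3-\varepsilon}>\frac14.
$$
For $i\in\mathcal I$, the vector $R_i^\top(Z-q)$ lies in $T_i^\perp$. By property (iii), every $Z$ satisfying (16) obeys
$$
\langle Z-q,q\rangle=\sum_{i\in\mathcal I}c_i\langle R_i^\top(Z-q),w\rangle=\langle Z,w\rangle\sum_{i\in\mathcal I}c_i=o(n). \tag{17}
$$
From now on, condition on the data of $\mathcal I$, on the event of Proposition 1. The permutations indexed by $\mathcal J$ remain independent and uniform.

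**Step 2: a separating vector.** Fix $1<t<2\sigma_0$. Choose a nonzero smooth odd function $f$ whose restriction to $[0,\infty)$ is nonnegative and supported in $(t,2\sigma_0)$. For an $n\times n$ matrix $X$, define $f(X)$ by applying $f$ to its singular values. Put
$$
\bar\phi=\frac1J\sum_{j\in\mathcal J}R_jf(R_j^\top q),\qquad m=\frac1J\sum_{j\in\mathcal J}\|f(R_j^\top q)\|_*.
$$
By Lemma 3 and bounded convergence, $m/n$ converges in probability to a positive constant. The support of $f$ gives $\langle q,\bar\phi\rangle\ge tm$, while (16) gives $\langle Z,\bar\phi\rangle\le m$. Thus
$$
\langle q-Z,\bar\phi\rangle\ge(t-1)m. \tag{18}
$$

**Step 3: this vector is nearly in the span of $q$ and $w$.** For $p\in\mathbb R^d$, let $\phi(p)=\mathbb E\,Rf(R^\top p)$. Since $|f(X)|\le C\sqrt n$, independence gives
$$
\mathbb E|\bar\phi-\phi(q)|^2\le Cn/J=o(n). \tag{19}
$$

We use two properties of $\phi$. First, $\phi(\pi p)=\pi\phi(p)$ for every permutation matrix $\pi$. Second, each coordinate $\phi_x$ has first and second derivatives bounded independently of $n$, as multilinear forms in the Euclidean norm. To see the latter, note that $f(X)$ is a block of $f$ applied to the symmetric dilation of $X$. By Fourier inversion and Duhamel's formula, its $k$th derivative is bounded in operator norm by $C\int|u|^k|\hat f(u)|\,du$.

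Let $v=e_x-e_{x'}$. We have $\phi_{x'}(q)=\phi_x(\tau_vq)$ and $\tau_vq=q-\langle q,v\rangle v$. Since $\|q\|_\infty\le\kappa$, Taylor's formula gives
$$
\langle\phi(q),v\rangle=\langle q,v\rangle\bigl(D\phi_x(q)(v)+O(\kappa)\bigr).
$$
Choose $\pi$ sending $(x,x')$ to $(1,2)$ and moving at most four indices. Then $|\pi q-q|\le4\kappa$, so
$$
D\phi_x(q)(v)=D\phi_1(\pi q)(e_1-e_2)=\alpha+O(\kappa),
$$
where $\alpha=D\phi_1(q)(e_1-e_2)$ is bounded and does not depend on $v$.

Hence $|\langle\phi(q)-\alpha q,v\rangle|\le C\kappa|\langle q,v\rangle|$ for every $v$. Squaring, summing and using (5) gives
$$
|(I-ww^\top)(\phi(q)-\alpha q)|\le C\kappa|q|=o(\sqrt n).
$$
Together with (19), this shows that $\bar\phi=\alpha q+bw+h$, where $|b|\le C\sqrt n$ and $|h|=o(\sqrt n)$.

By (17) and the bounds on $|Z|$ and $|\langle Z,w\rangle|$, it follows that $\langle q-Z,\bar\phi\rangle=o(n)$, uniformly over all $Z$ satisfying (16). This contradicts (18). With probability tending to one, no such $Z$ exists. ∎

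### F. Proof of Corollary 1

If a subfamily is not optimal for its own sum, then the whole family is not optimal. We may therefore assume $N\le n$.

Replacing $U_i$ by $U_iO_i$, with independent Haar $O_i$, does not change its law. Conditioning on the $U_i,V_i$ then gives the model of Definition 3.

For a fixed unit vector $a$, the variable $|U_i^\top a|^2$ has law $\mathrm{Beta}(r/2,(n-r)/2)$, so it is $\lesssim(r+L)/n$. The same holds for $V_i$. A union bound gives $\lambda,\omega^2\lesssim(r+L)/n$. Consequently
$$
\nu^4\lambda\lesssim(1+L/r)^5\,r/n\le C(r+L^5)/n.
$$
Thus (2) holds with probability tending to one, and Theorem 3 applies with $s=Nr$. ∎
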